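# A Short Proof for Submodular Maximization under Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ohsaka and Matsuoka [2021] state that $\mathcal{O}(\log \epsilon^{-1})$ calls to a $(1-\epsilon)$-approximation oracle for submodular maximization yield a $[1-3\epsilon,1-3\epsilon]$-approximation for *submodular maximization under submodular cover* (SMSC). We give a short, self-contained proof. The idea is to mix the two single-objective solutions first, after which one binary search over $\mathcal{O}(\epsilon^{-2})$ numbers suffices. Mixing alone proves their polynomial-time $[0.16,0.16]$ guarantee, with better constants. The proof also repairs the bound on the number of calls, which fails for the original algorithm.

## 1 INTRODUCTION

**Background.** SMSC asks for a set of $k$ elements that maximizes a monotone submodular function $f$ while keeping a second such function $g$ at a $\beta$-fraction of its optimum or more. The main theorem of Ohsaka and Matsuoka [2021, Theorem 6] reduces this problem to the single-objective one:

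> *With $\mathcal{O}(\log \epsilon^{-1})$ calls to a $(1-\epsilon)$-approximation oracle, one can solve SMSC up to a factor $1-3\epsilon$ in both the objective and the constraint.*

Their Theorem 7 specializes the analysis to the greedy algorithm, giving the factor $0.16$ with $\mathcal{O}(nk)$ function evaluations on a ground set of size $n$.

The original proof introduces a decision problem, analyzes an approximate solver for it, and runs that solver inside a bisection with a relative stopping rule. The number of rounds is asserted without proof and is in fact unbounded (Observation 2). Any proof of the theorem must therefore change the algorithm.

**Our Contributions.** We derive both guarantees from one elementary fact: some $j$ elements of a $k$-element set carry at least a $j/k$-fraction of its value.

- **Oracle guarantee (Theorem 4).** We exchange about $2\epsilon k$ elements of a solution for $g$ for elements of a solution for $f$. The mixture nearly satisfies the constraint and already has an $\Omega(\epsilon)$-fraction of the largest possible $f$-value. A binary search with one invariant then gives the factor $1-3\epsilon$, using at most $3+\lceil 2\log_2\epsilon^{-1}\rceil$ calls in total.
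- **Polynomial-time guarantee (Theorem 5).** Mixing two greedy solutions half and half gives the factors $[0.21,0.31]$, with no auxiliary objective and no search.

When $k<1/(2\epsilon)$ there is no room for an exchange, and we enumerate the solutions. This takes polynomial time for each fixed $\epsilon$. We show separately that the enumeration can be replaced by $\mathcal{O}(\log(n/\epsilon))$ calls, and that a cost of this kind is unavoidable for deterministic algorithms.

**Organization.** Section 2 discusses earlier work, and Section 3 gives definitions and the counterexample. Section 4 contains the entire proof. Section 5, on which the proof does not depend, examines small $k$.

## 2 RELATED WORK

### 2.1 TRUNCATION AND BISECTION

Summing truncated objectives and bisecting on the truncation level is the method of the SATURATE algorithm of Krause, McMahan, Guestrin, and Gupta [2008]. Ohsaka and Matsuoka [2021] adapted it to SMSC, observing that if a sum of two truncated terms is almost saturated, then so is each term. We reuse their auxiliary function and this observation. Wang, Li, Bonchi, and Wang [2022] applied the same scheme to a fairness constraint.

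### 2.2 MULTI-OBJECTIVE SUBMODULAR MAXIMIZATION

Dividing the budget among objectives is folklore. Udwani [2018] discusses it and also records the $j/k$ fact with its greedy proof. Gershtein, Milo, and Youngmann [2021] divide the budget in influence maximization, as does the two-stage greedy algorithm of Wang et al. [2022].

Factors approaching $1-1/\mathrm{e}$ are known for two objectives with given targets, through randomized rounding [Chekuri et al., 2010] and, for large $k$, through a greedy algorithm that adds several elements at a time [Orlin et al., 2018]. Those algorithms need more than $\mathcal{O}(nk)$ evaluations and do not give the oracle guarantee.

This note differs from the earlier work as follows.

- We use an *unbalanced* division of the budget as the starting point of the search, which fixes the search range in advance. Lemma 3 and Theorem 5 are the folklore argument, and we claim no novelty for them.
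- We dispense with the decision problem, its solver, and the relative stopping rule of the original proof. The bound on the number of calls is immediate from the length of a list.

## 3 PRELIMINARIES

**Notations.** Let $V$ be a set of size $n$, and let $1\le k\le n$. A *$k$-set* is a subset of $V$ of size $k$. All set functions $h$ in this paper are nonnegative, monotone, and submodular. The last two conditions say that the *gain* $h(S\cup\{v\})-h(S)$ of an element $v\notin S$ is nonnegative and does not increase as $S$ grows. This class is closed under nonnegative linear combinations and under truncation $h\mapsto\min\{1,h\}$. We write $\mathrm{OPT}_h$ for the maximum of $h$ over $k$-sets.

**Optimization Oracles.** Given $h$, a *$(1-\epsilon)$-approximation oracle* returns some $k$-set $\mathrm{Oracle}(h)$ of value at least $(1-\epsilon)\mathrm{OPT}_h$. We assume $0<\epsilon<1/2$, since the factor $1-3\epsilon$ is vacuous for larger $\epsilon$. The greedy algorithm is such an oracle for $\epsilon=1/\mathrm{e}$ and uses $\mathcal{O}(nk)$ evaluations [Nemhauser et al., 1978].

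**Submodular Maximization under Submodular Cover.**

**Problem 1** (SMSC). *Given $f$, $g$, $k$, and $\beta\in[0,1]$, maximize $f(S)$ over the $k$-sets $S$ with $g(S)\ge\beta\,\mathrm{OPT}_g$.*

Let $S^*$ be an optimal solution. A $k$-set $S$ is a *$[\sigma,\rho]$-approximation* if $f(S)\ge\sigma f(S^*)$ and $g(S)\ge\rho\beta\,\mathrm{OPT}_g$.

We put $A=\mathrm{Oracle}(f)$, $B=\mathrm{Oracle}(g)$, and $\gamma=\beta g(B)$. For $t\ge0$, the auxiliary function is

$$h_t(S)\triangleq\min\Big\{1,\frac{f(S)}{t}\Big\}+\min\Big\{1,\frac{g(S)}{\gamma}\Big\},\tag{1}$$

where a term with denominator zero is read as the constant $1$. By the closure properties, $h_t$ is a valid input to the oracle.

**Failed Attempt based on Bisection from Zero.** Algorithm 3 of Ohsaka and Matsuoka [2021] starts from $[\alpha_{\min},\alpha_{\max}]=[0,1]$ and calls the oracle on $h_{\alpha f(A)}$, where $\alpha$ is the midpoint. It sets $\alpha_{\min}\leftarrow\alpha$ if the answer has value at least $2(1-\epsilon)$, and $\alpha_{\max}\leftarrow\alpha$ otherwise. It continues while $(1-\epsilon^4)\alpha_{\max}>\alpha_{\min}$.

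**Observation 2.** *For every $\epsilon\in(0,1/2)$, this procedure can make arbitrarily many calls, or fail to halt, even when $n=2$.*

*Proof.* Let $k=\beta=1$, and let $f$ and $g$ be additive with weights $(\eta,1)$ and $(1,0)$, where $0\le\eta<1$. Use the greedy algorithm, which is exact here, so that $f(A)=\gamma=1$. The two singletons have $h_\alpha$-values $1+\min\{1,\eta/\alpha\}$ and $1$. Thus $\alpha_{\min}$ stays zero while $\alpha>\eta/(1-2\epsilon)$. The loop runs at least $\log_2((1-2\epsilon)/\eta)$ times if $\eta>0$, and forever if $\eta=0$. □

## 4 PROPOSED FRAMEWORK

### 4.1 MIXING TWO SOLUTIONS

**Lemma 3.** *For each integer $0\le j\le k$, we can find, with $\mathcal{O}(k^2)$ evaluations, a $k$-set $C_j$ such that*

$$f(C_j)\ge\frac jk\, f(A)\qquad\text{and}\qquad g(C_j)\ge\Big(1-\frac jk\Big)g(B).$$

*Proof.* Order $A$ by repeatedly taking an element of largest $f$-gain. The gains are nonincreasing by submodularity, and $f(\emptyset)\ge0$, so the first $j$ elements have value at least $\frac jk f(A)$. Choose $k-j$ elements of $B$ in the same way for $g$. Take the union and pad it to size $k$. □

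### 4.2 ALGORITHM DESCRIPTION

We say that a $k$-set $S$ *meets* $t$ if

$$f(S)\ge(1-2\epsilon)t\qquad\text{and}\qquad g(S)\ge(1-2\epsilon)\gamma .$$

Algorithm 1 searches the targets

$$t_i\triangleq(1+i\epsilon)\,\epsilon f(A),\qquad 0\le i\le N\triangleq\lceil 2/\epsilon^2\rceil .$$

**Algorithm 1** Mix, then search.

```
1: if k < 1/(2ε), enumerate all k-sets and return an optimal solution.
2: compute A and B; S ← C_j for j = ⌊2εk⌋.
3: ℓ ← 0; u ← N.
4: while u > ℓ + 1 do
5:     i ← ⌊(ℓ + u)/2⌋; X ← Oracle(h_{t_i}).
6:     if X meets t_i then S ← X and ℓ ← i, else u ← i.
7: return S.
```

**Theorem 4.** *Algorithm 1 returns a $[1-3\epsilon,1-3\epsilon]$-approximation to* SMSC *with at most $3+\lceil2\log_2\epsilon^{-1}\rceil$ calls to a $(1-\epsilon)$-approximation oracle.*

*Proof.* Line 1 is exact and makes no call, so assume $2\epsilon k\ge1$. There are at most $2+\lceil\log_2N\rceil$ calls, which is the stated bound. We maintain the invariant

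$$S\text{ meets }t_\ell\qquad\text{and}\qquad f(S^*)\le t_u. \tag{2}$$

Initially, $S$ meets $t_0=\epsilon f(A)$ by Lemma 3, because $\epsilon\le j/k\le2\epsilon$. Also $t_N\ge2f(A)\ge\mathrm{OPT}_f\ge f(S^*)$.

To see that line 6 preserves (2), it suffices to show that $X$ meets $t_i$ whenever $t_i\le f(S^*)$. In that case $h_{t_i}(S^*)=2$, since $\gamma\le\beta\,\mathrm{OPT}_g\le g(S^*)$. Hence $h_{t_i}(X)\ge2-2\epsilon$. Each term of (1) is at most $1$, so each is at least $1-2\epsilon$ at $X$, as required.

At the end $u=\ell+1$, so $t_\ell=t_u-\epsilon t_0\ge(1-\epsilon)t_u\ge(1-\epsilon)f(S^*)$. We also have $\gamma\ge(1-\epsilon)\beta\,\mathrm{OPT}_g$. Since $S$ meets $t_\ell$, both approximation factors are at least $(1-2\epsilon)(1-\epsilon)\ge1-3\epsilon$. □

Outside the oracle, the algorithm makes $\mathcal{O}(k^2)$ evaluations if $k\ge1/(2\epsilon)$, and $\mathcal{O}(n^{1/(2\epsilon)})$ otherwise.

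### 4.3 POLYNOMIAL-TIME APPROXIMATION

The $[0.16,0.16]$ guarantee needs only Lemma 3.

**Theorem 5.** *A $[0.21,0.31]$-approximation to* SMSC *can be found in polynomial time with $\mathcal{O}(nk)$ evaluations.*

*Proof.* If $k=1$, enumerate the singletons. Otherwise, compute $A$ and $B$ greedily and return $C_j$ for $j=\lfloor k/2\rfloor$. Since $1/3\le j/k\le1/2$,

$$f(C_j)\ge\frac{1-1/\mathrm{e}}{3}\,\mathrm{OPT}_f\ge0.21f(S^*),\qquad g(C_j)\ge\frac{1-1/\mathrm{e}}{2}\,\mathrm{OPT}_g\ge0.31\beta\,\mathrm{OPT}_g.\qquad\square$$

## 5 SMALL SOLUTION SIZES

Both guarantees are now proved. This section concerns only the cost of line 1.

### 5.1 REPLACING ENUMERATION BY ORACLE CALLS

**Proposition 6.** *For every $k$, a $[1-3\epsilon,1-3\epsilon]$-approximation can be found with $\mathcal{O}(\log(n/\epsilon))$ calls and $\mathcal{O}(n+\log\epsilon^{-1})$ further evaluations.*

*Proof.* Run lines 3–7 from $S=B$, now letting $t_0\le\dots\le t_N$ list the numbers $i\epsilon f(\{v\})$ for $v\in V$ and $0\le i\le\lceil k/\epsilon\rceil$. An element $v\in S^*$ of largest value satisfies $f(\{v\})\le f(S^*)\le kf(\{v\})\le t_N$, and $B$ meets $t_0=0$. Thus (2) holds initially, and it is preserved as before.

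If $f(S^*)>0$, the list has an entry in $[(1-\epsilon)f(S^*),f(S^*))$. This entry is smaller than $t_u$, so at the end $t_\ell\ge(1-\epsilon)f(S^*)$. The same inequality is trivial if $f(S^*)=0$. Conclude as in Theorem 4. □

### 5.2 A LOWER BOUND

Consider a deterministic algorithm that accesses $f$ and $g$ by evaluation and returns a $[1-3\epsilon,1-3\epsilon]$-approximation whatever valid answers the oracle gives. It presents each oracle input $h:2^V\to\mathbb{R}_{\ge0}$ as a deterministic procedure that may evaluate $f$ and $g$. The algorithm has *cost* $q$ if it makes at most $q$ evaluations itself and each procedure makes at most $q$ evaluations per set.

**Proposition 7.** *Fix $\epsilon$ and $k$ with $4\le k<1/(6\epsilon)$. Every such algorithm of cost $\mathcal{O}(n^{k-3})$ makes $\Omega(\log n)$ calls in the worst case.*

For small $\epsilon$, a bound on the calls in terms of $\epsilon$ alone therefore forces cost $n^{\Omega(1/\epsilon)}$. Algorithm 1 matches this up to a constant factor in the exponent. The proof hides $k$-sets as in oracle lower bounds for matroids [Jensen and Korte, 1982], and is in the spirit of bounded-query lower bounds for approximation [Chang et al., 1997].

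*Proof.* Let $V=\{1,\dots,n\}$ and $\beta=1$. Let $f(S)=2^{\max S}$ and $f(\emptyset)=0$, and call $\max S$ the *level* of $S$. For a nonempty family $\mathcal F$ of $k$-sets, let $g(S)=k-\frac12$ if $S$ is a $k$-set outside $\mathcal F$, and $g(S)=\min\{|S|,k\}$ otherwise.

The gains of $g$ equal $1$ at sizes below $k-1$, lie in $\{\frac12,1\}$ at size $k-1$, lie in $\{0,\frac12\}$ at size $k$, and vanish afterwards. So $g$ is monotone and submodular. Since $k-\frac12<(1-3\epsilon)k$ and $\frac12<1-3\epsilon$, the output must be a member of $\mathcal F$ of the highest level, which we denote by $\lambda(\mathcal F)$.

An adversary labels some $k$-sets *in* or *out*. It also maintains an integer interval $[a,b]$, where $a$ is the highest level of a set labeled *in*. A family $\mathcal F$ is *live* if it respects the labels and $\lambda(\mathcal F)\le b$. All answers will be valid for all live families. Initially $[a,b]=[\lceil n/2\rceil,n]$, and one set of level $a$ is labeled *in*. An unlabeled $k$-set that the algorithm evaluates is labeled *out*.

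On an oracle call, write $h_{\mathcal F}$ for the function that the procedure computes under $\mathcal F$. The adversary first runs the procedure on all singletons, again labeling new $k$-sets *out*. The largest singleton value $M$ is then the same for all live families. For $i\in[a,b]$, put

$$\mu(i)=\max\{h_{\mathcal F}(S):\ \mathcal F\text{ live},\ \lambda(\mathcal F)\le i,\ |S|=k\}.$$

This function is nondecreasing, and it takes values in $[M,kM]$ by monotonicity and submodularity. Hence $[a,b]$ splits into at most $L=1+\lfloor\epsilon^{-1}\ln k\rfloor$ intervals $[a',b']$ with $\mu(a')\ge(1-\epsilon)\mu(b')$.

The adversary chooses a longest such interval and a pair $(\mathcal F,S)$ attaining $\mu(a')$. It labels the $k$-sets read in computing $h_{\mathcal F}(S)$ according to $\mathcal F$, and labels one unlabeled set of level $a'$ *in*. It then replaces $[a,b]$ by $[a',b']$ and answers $S$. Every family that is live now was live before. Under each such family, $S$ has value $\mu(a')$ and the optimum is at most $\mu(b')$, so the answer is valid.

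Suppose the algorithm always makes fewer than $\log_L(n/2)$ calls. Then $\mathcal{O}(n^{k-2}\log n)$ sets are labeled. Each level from $\lceil n/2\rceil$ to $n$ has $\Omega(n^{k-1})$ sets, so for large $n$ it always contains an unlabeled one. Each call shrinks the number of integers in $[a,b]$ by a factor of at most $L$, so $a<b$ at the end.

The sets labeled *in* form a live family, and adding an unlabeled set of level $b$ gives another. The algorithm has the same output on both, yet this output must have level $a$ for the first and level $b$ for the second. This is a contradiction. □

## 6 CONCLUSION

We proved the two guarantees of Ohsaka and Matsuoka [2021] by mixing the single-objective solutions. A balanced mixture gives the constant factor directly. An unbalanced mixture confines the search to $\mathcal{O}(\epsilon^{-2})$ targets and gives the oracle theorem with its stated number of calls. We leave open whether the loss $3\epsilon$ in the constraint can be reduced by an equally short argument.
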